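\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Corollary}{Corollary}
\newtheorem{Fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{More Clients Barely Pay for Privacy:\\ Optimal Model Selection in Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common expectation in private Federated Learning (FL) is that enough clients will recover the accuracy lost to privacy. We test this expectation, over all protocols, on a basic learning task: choosing the best of $d$ candidate models. Suppose $k$ clients hold $n$ i.i.d.\ examples each and require $(\eps,\delta)$-differential privacy against the server. For small $\delta$ and $\mathrm{poly}(\log d,1/\eps)\le k\le d^{0.99}/n$, we prove that the optimal excess loss is, up to constant factors,
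\[
\min\Big\{1,\ \sqrt{\frac{\log d}{n}}+\frac{\log d}{\eps n+\sqrt{n\log k}}\Big\}.
\]
The number of clients enters only through its logarithm. One round with one bit per client, or else one client acting alone, attains this rate. No model, local training rule or communication schedule improves it. The same law holds with a fully trusted server, with $k$ replaced by the number of bits sent. Consequently, privacy of the final output alone can raise the communication needed for a given accuracy from $\mathrm{polylog}(d)$ to $d^{\Omega(1)}$ bits, even at $\eps=1$. The lower bound comes from showing that a protocol with limited communication can find a good model only by overfitting some individual client.
\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy $\cdot$ Federated Learning $\cdot$ Selection $\cdot$ Communication Complexity

\section{Introduction}

In \emph{Federated Learning} (FL)~\cite{fedavg}, clients keep their data and exchange messages with a server in order to produce a shared model. \emph{Differential Privacy} (DP)~\cite{dmns} limits what the messages, or the model, reveal about that data. It also costs accuracy.

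Consider a hospital that must choose among many candidate diagnostic rules. Its records suffice to choose well, but they do not suffice to choose well privately. It therefore joins a consortium of similar hospitals. How large must the consortium be, and how much must it communicate, to regain the accuracy that one hospital had without privacy?

Bhaskar et al.~\cite{source} study such questions for local DP-SGD~\cite{abadi} followed by model averaging. They argue that averaging should be as frequent as possible, and that the private model approaches the non-private one as the number of clients $k$ grows. For Euclidean convex problems the optimal error does fall as $1/\sqrt k$~\cite{lr,gao}.

Our goal is to determine what clients and communication can achieve when the candidate models are arbitrary and so is the protocol. The answer is very different. Write $b=\log d$. A single client has error $\sqrt{b/n}$ without privacy and pays a further $b/(\eps n)$ for privacy. We show that a federation only replaces $\eps n$ by $\eps n+\sqrt{n\log k}$. Each client can find a good model, but different clients find different ones. Privacy forbids publishing a model that depends heavily on one client, and agreeing on a common one requires a great deal of communication.

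\subsection*{Our Contributions.}
\begin{itemize}
\item We give a one-round protocol with error $O(b/\sqrt{n\log k})$. Each client sends one bit, and its whole dataset is protected from the server (Theorem~\ref{thm:upper}).
\item We prove a lower bound for every interactive protocol. It requires only a private output and a bound on the information in the messages, and that bound enters through its logarithm (Theorem~\ref{thm:lower}).
\item Together these determine the optimal error up to constants, for example-level and client-level privacy, against either the server or an external adversary (Theorem~\ref{thm:main}).
\item We deduce that privacy can increase communication exponentially, even with a trusted server (Corollary~\ref{cor:sep}).
\end{itemize}

\section{Related Work}

\begin{table}[htbp]
\centering
\caption{The closest earlier results.}
\label{tab:related}
\begin{tabular}{llll}
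\toprule
Reference & Task & Constraint & Result\\
\midrule
\cite{lr,gao} & Convex learning & Example-level DP, server & Error falls as $1/\sqrt k$\\
\cite{ullman,cu} & Selection, $n=1$ & Local or shuffle DP & $d^{\Omega(1)}$ users needed\\
\cite{asi} & Selection & Gaussian noisy sums only & Lower bound\\
\cite{shamir,bgmnw} & Sparse detection & Communication, no privacy & Lower bound\\
\cite{gkm,bun} & Finite classes & Client-level DP or replicability & $n=\mathrm{poly}(b)$ suffices\\
This paper & Selection, any $n$ & Either unit, either adversary & Matching bounds\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Private selection.}
A curator who holds all the data can use the exponential mechanism~\cite{mt}. Steinke and Ullman~\cite{su} prove lower bounds for such a curator by showing that accurate selection must correlate with the sample. Our argument has a similar aim, but shows that the correlation must be concentrated in one client. Lower bounds are also known for the non-interactive local model~\cite{ullman}, for robust shuffle and pan-privacy~\cite{cu}, and for algorithms restricted to Gaussian noisy sums~\cite{asi}. These do not cover clients that compute arbitrary functions of many examples.

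\paragraph{Agreement among clients.}
Ghazi, Kumar and Manurangsi~\cite{gkm} use correlated sampling to make users with many examples output a common hypothesis, which can then be released privately. Bun et al.~\cite{bun} give a replicable learner for finite classes using $\widetilde O(b^2/\alpha^2)$ examples for error $\alpha$, and show that the quadratic dependence on $b$ is necessary. Our protocol refines this approach with shortlists. Their lower bound does not imply ours, because an interactive protocol need not make any client replicable.

\paragraph{Communication and privacy.}
Shamir~\cite{shamir} and Braverman et al.~\cite{bgmnw} show that finding one weakly biased coordinate takes much communication. Our Lemma~\ref{lem:needle} is a version of the inequality in~\cite{bgmnw}, which rests on Jayram's~\cite{jayram}. A single planted coordinate cannot give a bound above $\sqrt{b/n}$, since a larger bias is visible to every client. We pass this barrier by combining a prior with many levels and the generalization property of DP~\cite{dfh,bns,jung}. For mean and frequency estimation, Chen, Kairouz and \"Ozg\"ur~\cite{cko} show that only the more stringent of the privacy and communication constraints matters. For selection we find that the two together can cost far more than either one. Table~\ref{tab:related} summarizes the comparison.

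\section{Preliminaries}

There are $d$ candidate models, and $b=\log d$, with natural logarithms throughout. We identify an example with its vector of scores $x\in[0,1]^d$, where $1-x_j$ is the loss of model $j$. Examples are drawn from an unknown distribution with mean $\mu$. The \emph{excess loss} of a candidate $J$ is $\max_j\mu_j-\mu_J$.

Our lower bound also covers $m$ simultaneous tasks. Then $x\in[0,1]^{m\times d}$, the output is $J=(J_1,\dots,J_m)$, and the excess loss is $\frac1m\sum_a(\max_j\mu_{a,j}-\mu_{a,J_a})$. We take $m=1$ unless stated otherwise. A protocol has \emph{error $\alpha$} if, for every distribution, its excess loss is at most $\alpha$ with probability at least $2/3$. The letter $C$ denotes sufficiently large absolute constants.

\subsection{Federated Learning}

Client $c\in[k]$ holds a dataset $X_c$ of $n$ examples, with empirical mean $\bar x_c$. All $kn$ examples are i.i.d., and $X=(X_1,\dots,X_k)$. A \emph{protocol} has any finite number of steps. At each step, the history determines who speaks. A client's message is an arbitrary randomized function of its data and the history.

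The \emph{transcript} $Y$ consists of all messages, all shared randomness and the server's coins. It determines the output $J$. Every transcript prefix $y$ satisfies
\begin{equation}\label{eq:product}
\Prb(y\mid X)=q_0(y)\prod_{c=1}^k q_c(y\mid X_c),
\end{equation}
where $q_c$ is the product of the conditional probabilities of the messages of client $c$. For continuous messages, read densities in place of probabilities.

A protocol has \emph{information cost at most $B$} if $I(X;Y)\le B$ for every distribution of examples. This holds whenever the clients send at most $B$ bits in total.

\subsection{Differential Privacy}

\begin{Definition}[\cite{dmns,dr}]
A random quantity $Z$ is $(\eps,\delta)$-DP if $\Prb(Z\in O\mid X)\le e^\eps\,\Prb(Z\in O\mid X')+\delta$ for every event $O$ and all neighbors $X,X'$. At \emph{example level}, neighbors differ in one example. At \emph{client level}, they differ in one client's dataset.
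\end{Definition}

Throughout, $0<\eps\le1$ and $0\le\delta\le1/(200kn)$. To treat the two levels together, put
\[
\eps_*=\begin{cases}\eps\sqrt{\min\{k,m\}/m}&\text{at example level},\\ 0&\text{at client level}.\end{cases}
\]
For one task at example level, $\eps_*=\eps$.

\begin{Fact}[Exponential mechanism~\cite{mt,dr}]\label{fact:em}
Suppose each of $d$ scores changes by at most $s$ between neighbors. Sampling a candidate with probability proportional to $\exp(\eps\cdot\mathrm{score}/(2s))$ is $(\eps,0)$-DP. With probability at least $1-e^{-t}$, the sampled score is within $2s(b+t)/\eps$ of the maximum.
\end{Fact}

By Fact~\ref{fact:em} and Hoeffding's inequality, one client acting alone with example-level privacy has error
\begin{equation}\label{eq:alone}
O\big(\sqrt{b/n}+b/(\eps n)\big).
\end{equation}

\section{Analysis of Private Selection in Federated Learning}

We first give the protocol and its guarantees. We then state the lower bound and show that the two match.

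\subsection{Private Selection Using Shortlists}

In Algorithm~\ref{alg}, all clients perturb their empirical scores with the same $N$ random vectors. Each client lists its $N$ winners, and the server looks for a candidate that appears on many lists.

\begin{algorithm}[htbp]
\caption{Shortlist Voting}
\label{alg}
\begin{algorithmic}
\State \textbf{Input:} list size $N$. Set $\beta=\sqrt{n\log N}$.
\State \textbf{Shared randomness:} independent $G_{r,j}\sim\mathrm{Exp}(1)$ for $r\in[N]$, $j\in[d]$, and uniform signs $s_{c,v}$ for $c\in[k]$, $v\in[d+N]$.
\State Client $c$ forms the set $\mathcal L_c=\{\arg\max_j(\beta\bar x_{c,j}-\log G_{r,j}):r\in[N]\}$.
\If{the server is untrusted}
\State Client $c$ pads $\mathcal L_c$ to size $N$ with symbols larger than $d$ and picks a uniform element $V_c$.
\State It sends $z_c=s_{c,V_c}$ with probability $e^\eps/(1+e^\eps)$, and $z_c=-s_{c,V_c}$ otherwise.
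\State The server returns $\arg\max_{j\in[d]}\sum_c z_cs_{c,j}$.
\Else
\State Client $c$ sends $\mathcal L_c$.
\State The server runs the exponential mechanism on the counts $|\{c:j\in\mathcal L_c\}|$.
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Threat Model.}
A protocol is private \emph{against the server} if its whole transcript $Y$ is DP. It is private \emph{against an external adversary} if its output $J$ is DP. In the second case the server and the channels are trusted. The first requirement implies the second. The scheme of~\cite{source} is of the first kind, at example level.

\subsection{Privacy and Utility Analysis}

\begin{Claim}
Algorithm~\ref{alg} is $(\eps,0)$-DP at client level, and hence at example level. The untrusted variant is private against the server, and the trusted variant against an external adversary.
\end{Claim}
\begin{proof}
In the untrusted variant, each client sends one bit, and each value has probability between $1/(1+e^\eps)$ and $e^\eps/(1+e^\eps)$. In the trusted variant, one client changes each count by at most one.
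\end{proof}

\begin{Lemma}\label{lem:list}
Let $400\le N\le d$ and $f_j=\Prb(j\in\mathcal L_c\mid G)$. With probability at least $0.8$ over $G$, both of the following hold:
\begin{enumerate}
\item[(i)] some candidate has $f_j\ge1/2$;
\item[(ii)] every candidate with excess loss above $7b/\sqrt{n\log N}$ has $f_j\le1/8$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Let $p$ be the probability vector with $p_j\propto e^{\beta\mu_j}$. Then $T_{r,j}=G_{r,j}/p_j$ is exponential with rate $p_j$. Let $\tau=T_{r^\circ,j^\circ}$ be the smallest of these variables, so that $\E\tau=1/N$. Given $(r^\circ,j^\circ,\tau)$, each $T_{r^\circ,j}-\tau$ with $j\ne j^\circ$ is exponential with rate $p_j$.

Write $\xi=\bar x_c-\mu$. In repetition $r^\circ$ the client minimizes $T_{r^\circ,j}e^{-\beta\xi_j}$. Given also $\xi$, candidate $j$ beats $j^\circ$ with probability at most $p_j\tau e^{\beta(\xi_j-\xi_{j^\circ})}$. Since $\xi$ is independent of $G$, Hoeffding's lemma bounds the mean of the exponential factor by $e^{\beta^2/(2n)}=\sqrt N$. Summing over $j$ gives $\E(1-f_{j^\circ})\le N^{-1/2}$. By Markov's inequality, (i) fails with probability at most $2N^{-1/2}\le0.1$.

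(ii) Let $j^*$ maximize $\mu_j$. With probability at least $0.9$, we have $G_{r,j}\ge1/(20dN)$ and $G_{r,j^*}\le20N$ for all $r,j$. Every listed $j$ then satisfies
\[
\bar x_{c,j^*}-\bar x_{c,j}\le\log(400dN^2)/\beta\le4b/\beta .
\]
If $\mu_{j^*}-\mu_j>7b/\beta$, this requires a deviation from the mean of at least $3b/\beta\ge3/\sqrt n$. By Hoeffding's inequality, that has probability at most $e^{-9/2}<1/8$.
\end{proof}

\begin{Theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] If $Cb^2/\eps^4\le k\le d$, the untrusted variant with $N=\lfloor k^{1/4}\rfloor$ has error $O(b/\sqrt{n\log k})$.
\item[(b)] If $k\ge Cb/\eps$ and $Cb^4/\eps^2\le B\le d$, the trusted variant with $N=\lfloor\sqrt B\rfloor$, run on $\Theta(b/\eps)$ of the clients, sends at most $B$ bits and has error $O(b/\sqrt{n\log B})$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Fix $G$ satisfying Lemma~\ref{lem:list}. It suffices to return a candidate with $f_j>1/8$ with probability $0.9$.

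(a) For each $j$, the signs $z_cs_{c,j}$ are i.i.d.\ over $c$ with mean $\tanh(\eps/2)f_j/N$. Since $\tanh(\eps/2)\ge\eps/3$, the means for $f_j\ge1/2$ and for $f_j\le1/8$ differ by at least $\eps/(8N)$. We have $k\ge800N^2\log(20d)/\eps^2$. So with probability at least $0.9$, all $d$ averages are within $\eps/(20N)$ of their means.

(b) Use $k_0=\lceil C_0b/\eps\rceil$ clients, with $C_0$ a large constant. With probability at least $0.95$, every count divided by $k_0$ is within $1/16$ of $f_j$. By Fact~\ref{fact:em}, with probability at least $0.95$ the selected count is within $k_0/8$ of the largest. Then $f_J\ge1/4$. The clients send at most $k_0N\lceil\log_2d\rceil\le B$ bits.
\end{proof}

\subsection{Effect of Communication on Performance}

\begin{Theorem}\label{thm:lower}
Consider a protocol for $m\ge1$ tasks in either of the following cases.
\begin{enumerate}
\item[(E)] It is $(\eps,\delta)$-DP against an external adversary and has information cost at most $B$.
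\item[(S)] It is $(\eps,\delta)$-DP against the server, with no limit on communication. In this case put $B=5kn$ at example level and $B=5k$ at client level.
\end{enumerate}
Let $W=360\max\{1,B/m\}$ and suppose $d>6W$. If the protocol has error $\alpha$, then
\[
\alpha\ \ge\ \min\left\{\frac14,\ \frac{\log\big(d/(6W)\big)}{4000\,\min\big\{\eps_*n+\sqrt{n\log(kW)},\ \sqrt{n\log(kd)}\big\}}\right\}.
\]
\end{Theorem}

The full proof is in Appendix~\ref{app}. We sketch it here for one task. Place the means on a ladder with spacing $\Delta$, where each level is rarer than the one below by a factor $\rho$. Privacy implies that no client overestimates the selected candidate by more than $u\approx\eps_*+\sqrt{\log(kB)/n}$. On this event, moving that candidate one level up changes each client's likelihood by a factor of at most $e^{O(n\Delta u)}$. The information bound then shows that the protocol can favor the higher level by a factor of at most $Be^{O(n\Delta u)}$.

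If $\rho$ is much smaller than the inverse of this factor, the output usually lies on the bottom level. We can take $\Delta\approx\log B/(nu)$ and $\rho=B^{-O(1)}$. About $b/\log B$ levels are then occupied, so the excess loss is of order $b/(nu)$.

\subsection{Effect of the Number of Clients}

Define
\[
\Phi(K)=\min\Big\{1,\ \sqrt{\frac bn}+\frac{b}{\eps_*n+\sqrt{n\log K}}\Big\}.
\]

\begin{Theorem}\label{thm:main}
Fix $\gamma\in(0,1)$, and let $d$ be sufficiently large in terms of $\gamma$. The following hold for one task, at either level of privacy, with implied constants depending only on $\gamma$.
\begin{enumerate}
\item[(a)] Suppose $k\ge Cb^2/\eps^4$ and $kn\le d^{1-\gamma}$. The optimal error of protocols that are $(\eps,\delta)$-DP against the server is $\Theta(\Phi(k))$.
\item[(b)] Suppose $Cb/\eps\le k\le B$ and $Cb^4/\eps^2\le B\le d^{1-\gamma}$. The optimal error of $B$-bit protocols that are $(\eps,\delta)$-DP against an external adversary is $\Theta(\Phi(B))$.
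\end{enumerate}
In both cases the optimum is attained, up to constants, in one round with $\delta=0$.
\end{Theorem}
\begin{proof}
Let $K=k$ in (a) and $K=B$ in (b). At client level, Theorem~\ref{thm:upper} gives the upper bound. At example level, take the better of Theorem~\ref{thm:upper} and~\eqref{eq:alone}.

For the lower bound, apply Theorem~\ref{thm:lower}. In both parts, $\log(d/(6W))\ge\gamma b/2$ and $\log(kd)\le2b$. In (b), and in (a) at client level, $\log(kW)=O(\log K)$. In (a) at example level, $\log(kW)=O(\log k+\log n)$, and $k\ge1/\eps^2$ gives $\log n\le\eps^2n+\log k$. So in every case
\[
\eps_*n+\sqrt{n\log(kW)}=O\big(\eps_*n+\sqrt{n\log K}\big).
\]
The bound $\Omega(\Phi(K))$ now follows from $1/\min\{s,t\}\ge(1/s+1/t)/2$.
\end{proof}

\section{Observations}

\subsection{Clients and Rounds}

The first two observations concern the range of parameters in Theorem~\ref{thm:main}(a).

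\begin{itemize}
\item \textbf{Recovering one client's accuracy takes $d^{\Omega(1)}$ clients.} Suppose $n\gg b$ and privacy is costly for a single client, that is, $\eps_*^2n\ll b$. Error $O(\sqrt{b/n})$ is then attainable if and only if $\log k=\Omega(b)$. In particular, the $1/\sqrt k$ improvement suggested in~\cite{source} cannot hold for general model classes with a constant polynomial in $b$, $n$ and $1/\eps$.

\item \textbf{Frequent aggregation does not improve the optimal rate.} The lower bound covers DP-SGD with model averaging, for any architecture and any split of epochs into rounds. The matching protocol uses one round. If $\log k\le\eps_*^2n$, one client acting alone is already optimal.

\item \textbf{A trusted noisy aggregator obeys the same kind of bound.} In DP-FedAvg~\cite{dpfedavg}, each of $T$ rounds releases the sum of client updates of norm at most one, plus $\mathcal N(0,\sigma^2I)$. As in~\cite{asi}, split the noise among the clients. Each sends its update, or zero if it was not sampled, plus $\mathcal N(0,\sigma^2I/k)$. The output law is unchanged. Each message has relative entropy at most $k/(2\sigma^2)$ from pure noise, so the information cost is at most $Tk^2/(2\sigma^2)$. Case (E) of Theorem~\ref{thm:lower} applies with this $B$, whatever the model dimension or local training rule.
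\end{itemize}

\subsection{The Communication Cost of Privacy}

\begin{Corollary}\label{cor:sep}
There is an absolute constant $\eta>0$ with the following property. Fix $\alpha\in(0,1/4)$, let $d$ be sufficiently large, and put $n=\lceil Cb/\alpha^2\rceil$ and $\delta=1/(200kn)$. Consider any of these settings:
\begin{enumerate}
\item[(i)] client level, $\eps=1$, one task, and $k=\lceil b^2\rceil$;
\item[(ii)] example level, $\eps=\eta\alpha$, one task, and $k=\lceil b^2\rceil$;
\item[(iii)] example level, $\eps=1$, $m=\lceil b\rceil$ tasks, and $k=\lceil m^{2/3}\rceil$.
\end{enumerate}
Error $\alpha$ is attainable without privacy using $m\lceil\log_2d\rceil$ bits. It is also attainable with a private output and unlimited communication. However, every protocol with a private output and error $\alpha$ sends more than $d^\eta$ bits.
\end{Corollary}
\begin{proof}
Without privacy, one client sends its empirical maximizers. With unlimited communication, the server pools the data and applies Fact~\ref{fact:em} to the pooled means. In (iii) it uses the budget $\Theta(1/\sqrt{m\log(1/\delta)})$ per task, by advanced composition~\cite{dr}. In all three settings the expected excess loss of the pooled mechanism tends to zero as $d\to\infty$.

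Now suppose $B\le d^\eta$. Then $\log(d/(6W))\ge b/2$, $\log(kW)\le2\eta b$ and $\eps_*\le\eta\alpha$. Hence $\eps_*n+\sqrt{n\log(kW)}=O(\sqrt\eta\,b/\alpha)$. Theorem~\ref{thm:lower} gives error at least $\min\{1/4,\Omega(\alpha/\sqrt\eta)\}$, which exceeds $\alpha$ for small $\eta$.
\end{proof}

\section{Conclusion}

We determined the optimal error of private federated selection up to constants, over a range of $k$ that runs from polylogarithmic in $d$ to nearly $d/n$. Across this range, additional clients or additional bits reduce the cost of privacy only through the square root of their logarithm.

The rates are worst-case over families of candidates, and the output must be one of the candidates. Structured classes can behave much better, as the convex case shows. We have not determined the exact rate outside the ranges of Theorem~\ref{thm:main}. It also remains open whether the lower bound holds when examples have only $\mathrm{polylog}(d)$ bits.

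\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

In this appendix, the $md$ entries of an example are independent Bernoulli variables with means in $[1/4,3/4]$. We index entries by $s=(a,j)$ and say that the protocol \emph{picks} $s$ if $J_a=j$. We write $X_{c,s}\in\{0,1\}^n$ for the observations of entry $s$ at client $c$.

\subsection{A private output overfits no client}

Call task $a$ \emph{$u$-overfit} if $\bar x_{c,a,J_a}>\mu_{a,J_a}+u$ for some client $c$. The next lemma is a form of the generalization property of DP~\cite{dfh,bns}. Like~\cite{jung}, we prove it through posterior means.

\begin{Lemma}\label{lem:overfit}
Suppose $J$ is $(\eps,\delta)$-DP and
\[
u\ge20\min\big\{\eps_*+\sqrt{\log(2k)/n},\ \sqrt{\log(kd)/n}\big\}.
\]
Then, for every $\mu$, the expected fraction of $u$-overfit tasks is at most $1/10$.
\end{Lemma}
\begin{proof}
If $u\ge20\sqrt{\log(kd)/n}$, Hoeffding's inequality and a union bound give $kd\,e^{-2nu^2}\le1/10$. So assume $u\ge20(\eps_*+\sqrt{\log(2k)/n})$.

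At client level, compare with the run in which $X_c$ is replaced by an independent copy. The output of that run is independent of $X_c$. Hence a task is $u$-overfit with probability at most $k(e^{\eps}e^{-2nu^2}+\delta)\le1/10$.

At example level, fix a client with examples $x_1,\dots,x_n$, and define
\[
Z_i=(x_{i,a,J_a}-\mu_{a,J_a})_{a\in[m]},\qquad A_i=\E[Z_i\mid J,x_{<i}],\qquad \bar A=\frac1n\sum_iA_i .
\]
The vectors $Z_i-A_i$ are martingale differences for the filtration $\sigma(J,x_{\le i})$. By the Azuma--Hoeffding inequality, each coordinate of their average exceeds $u/2$ with probability at most $e^{-nu^2/2}$. Summed over the clients, this contributes at most $1/20$. It remains to bound the contribution of the events $\bar A_a>u/2$ by $1/20$.

Let $x_i'$ be a fresh example. By privacy, the laws of $(J,x_{<i},x_i)$ and $(J,x_{<i},x_i')$ satisfy the $(\eps,\delta)$ inequality in both directions. Let $F$ and $F'$ be the same function, bounded by $M$ in absolute value, evaluated at these two triples. Treating positive and negative parts separately, and using $e^\eps-1\le2\eps$, gives
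\begin{equation}\label{eq:transfer}
\E F\le\E F'+2\eps\,\E|F'|+2\delta M .
\end{equation}

\emph{Case $k\ge m$.} Here $\eps_*=\eps$. Take $F=Z_{i,a}\mathbf 1\{A_{i,a}>\eps\}$. Then $\E F'=0$ and $\E|F'|\le\Prb(A_{i,a}>\eps)/2$, so \eqref{eq:transfer} gives $\E(A_{i,a}-\eps)_+\le2\delta$. By convexity the same bound holds for $\bar A_a$. Since $u/2-\eps\ge u/4$, we get $\Prb(\bar A_a>u/2)\le8\delta/u$. The sum over clients is at most $8k\delta/u\le1/20$.

\emph{Case $k<m$.} Take $F=\langle A_i,Z_i\rangle$, with $M=m$, and put $v=\E\|A_i\|_2^2$. Then $\E F=v$ and $\E F'=0$. The entries of $x_i'$ are independent with variance at most $1/4$, so $\E|F'|\le\sqrt v/2$. Thus $v\le\eps\sqrt v+2\delta m$, which implies $v\le\eps^2+4\delta m$. By convexity the same bound holds for $\E\|\bar A\|_2^2$. At most $4\|\bar A\|_2^2/u^2$ tasks have $\bar A_a>u/2$. Summing over clients and dividing by $m$ gives at most $4\eps_*^2/u^2+16k\delta/u^2\le1/20$.
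\end{proof}

\subsection{Limited information hides a single raised entry}

The next lemma follows Braverman et al.~\cite{bgmnw} and Jayram~\cite{jayram}. We include a proof for completeness.

\begin{Lemma}\label{lem:needle}
Let the $X_{c,s}$ be independent under a law $Q$. For each entry $s$, let $w_s$ be a density with $0\le w_s\le\Lambda$ relative to the common law of the $X_{c,s}$. Let $Q_s$ be $Q$ reweighted by $\prod_cw_s(X_{c,s})$. Then every protocol satisfies
\[
\sum_sQ_s(\text{it picks }s)\le2m+4\Lambda^2I_Q(X;Y).
\]
\end{Lemma}
\begin{proof}
Fix $s$, and take expectations and $L^2$ norms under $Q$. Let $L_c=\E[w_s(X_{c,s})\mid Y]$ and $L_S=\prod_{c\in S}L_c$. By~\eqref{eq:product}, the datasets are independent given $Y$. So $L_S$ is the likelihood ratio of $Y$ when exactly the clients in $S$ are reweighted, and in particular $\E L_S=1$.

Put $e_S=\sqrt{L_S}-1$. For disjoint $S$ and $S'$,
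\[
\|e_S-e_{S'}\|^2=2-2\,\E\sqrt{L_{S\cup S'}}=\|e_{S\cup S'}\|^2 .
\]
Hence disjoint groups $S_1,\dots,S_r$ satisfy $\sum_{i<i'}\|e_{S_i\cup S_{i'}}\|^2\le r\sum_i\|e_{S_i}\|^2$. For even $r$, a uniform perfect matching contains each pair with probability $1/(r-1)$. So the groups can be merged in pairs while the sum of squared norms grows by a factor of at most $r/(r-1)$.

Start from singletons, padded with empty groups to a power of two, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,
\[
H_s^2:=\|e_{[k]}\|^2\le4\sum_c\|\sqrt{L_c}-1\|^2\le4\sum_c\|L_c-1\|^2 .
\]
Now $|L_c-1|$ is at most $\Lambda$ times the total variation distance between the posterior and the prior of $X_{c,s}$. Pinsker's inequality therefore gives $H_s^2\le2\Lambda^2\sum_cI_Q(X_{c,s};Y)$. By independence, $\sum_sH_s^2\le2\Lambda^2I_Q(X;Y)$.

For any event $O$ determined by $Y$, the triangle inequality gives $\sqrt{Q_s(O)}\le\sqrt{Q(O)}+H_s$. Thus $Q_s(O)\le2Q(O)+2H_s^2$. Apply this to the event that $s$ is picked and sum over $s$, noting that exactly $m$ entries are picked.
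\end{proof}

\subsection{A private transcript usually carries little information}

Privacy limits information about independent data~\cite{mmp,rrst}. When $\delta>0$, however, a rare failure can reveal a whole example, which has $md$ bits. The next lemma removes such failures while preserving the product form~\eqref{eq:product}. Here $P$ and $Q$ are laws of the kind used in this appendix, and $P_c,Q_c$ are the corresponding laws of $X_c$.

\begin{Lemma}\label{lem:cap}
Assume case (S). For each $Q$ there is a protocol $\Pi_Q$ with $I_Q(X;Y)\le B$. For each $P$ there is an event $\mathcal B_P$ in the original run with $P(\mathcal B_P)\le1/20$. If $P_c\le3^nQ_c$ for all $c$, then $\Pi_Q$ and the original protocol can be coupled, on the same data, so that their transcripts agree outside $\mathcal B_P$.
\end{Lemma}
\begin{proof}
First consider example-level privacy. For a transcript prefix $y$, define
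\[
\bar q_c^P(y)=\E_{X_c\sim P_c}\,q_c(y\mid X_c),\qquad r_c^P(y)=q_c(y\mid X_c)/\bar q_c^P(y).
\]
By~\eqref{eq:product}, $r_c^P(y)=P(y\mid X_c)/P(y)$.

\emph{The exceptional event.} Let $x_1,\dots,x_n$ be the examples of client $c$. At the end of the protocol, $r_c^P$ is the product of the ratios $P(Y\mid x_{\le i})/P(Y\mid x_{<i})$. Let $O$ be the set of transcripts for which the $i$-th ratio exceeds $2e^\eps$. Privacy and independence give
\[
P(O\mid x_{\le i})\le e^\eps P(O\mid x_{<i})+\delta\le\tfrac12P(O\mid x_{\le i})+\delta .
\]
Since $2e^\eps<6$, the final value of $r_c^P$ exceeds $6^n$ with probability at most $2n\delta$.

Put $M_0=2\cdot6^n$. Given $X_c$, the process $1/r_c^P$ is a nonnegative supermartingale. So once $r_c^P$ has exceeded $M_0$, it ends above $6^n$ with conditional probability at least $1/2$. Thus $r_c^P$ ever exceeds $M_0$ with probability at most $4n\delta$.

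At each turn of client $c$, consider the conditional probability, given $X_c$ and the history, that its next message takes $r_c^P$ above $M_0$. Sum these probabilities up to and including the first crossing. The mean of this sum equals the probability of a crossing. Let $\mathcal B_P$ be the event that, for some client, there is a crossing or this sum exceeds one. Then $P(\mathcal B_P)\le8kn\delta\le1/20$.

\emph{The modified protocol.} Put $M=3^nM_0$. A \emph{blind} client ignores its data and, after the prefix $y$, sends $z$ with probability $\bar q_c^Q(yz)/\bar q_c^Q(y)$. In $\Pi_Q$, client $c$ draws its messages as before, with two changes.
\begin{itemize}
\item If the drawn message would take $r_c^Q$ above $M$, the client discards it and is blind from that turn on. Let $h_i$ be the conditional probability of this at its $i$-th turn.
\item Once the sum of its past values $h_i$ exceeds one, the client is blind from then on.
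\end{itemize}

Fix $y$ and $X_c$, and let $\tilde q_c$ be the client's factor in~\eqref{eq:product} for $\Pi_Q$. A discard at turn $i$ contributes at most $Mh_i\,\bar q_c^Q(y)$ to $\tilde q_c(y\mid X_c)$. The values $h_i$ at turns where a discard can occur sum to at most two. The remaining possibility, that no message is discarded, contributes at most $M\bar q_c^Q(y)$. Hence $\tilde q_c(y\mid X_c)\le3M\bar q_c^Q(y)$.

So for every $X$, the transcript law of $\Pi_Q$ is at most $(3M)^k$ times the original transcript law under $Q$. Therefore $I_Q(X;Y)\le k\log(3M)\le5kn$.

\emph{The coupling.} If $P_c\le3^nQ_c$, then $r_c^Q\le3^nr_c^P$. Every message that $\Pi_Q$ would discard therefore takes $r_c^P$ above $M_0$. It follows that each $h_i$ is at most the corresponding probability in the definition of $\mathcal B_P$. Outside $\mathcal B_P$ no client becomes blind, and the transcripts agree.

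\emph{Client level.} Replace every $\bar q_c$ by $q_c(\cdot\mid X^\circ)$, for one fixed dataset $X^\circ$. The final ratio now exceeds $6$ with probability at most $2\delta$. The same proof applies with $M=M_0=12$, and gives $I_Q(X;Y)\le k\log36\le5k$.
\end{proof}

In case (E), let $\Pi_Q$ be the original protocol and let $\mathcal B_P$ be empty. The conclusions of Lemma~\ref{lem:cap} then hold in both cases.

\subsection{The ladder}

\paragraph{Parameters.}
Put
\begin{gather*}
g=\log\frac d{6W},\qquad\lambda=\min\{g,\log W\},\qquad\rho=\frac{e^{-\lambda}}W,\qquad t=\Big\lfloor\frac{g+\log W}{\lambda+\log W}\Big\rfloor\ge1,\\
u=20\min\Big\{\eps_*+\sqrt{\frac{\log(kW)}n},\ \sqrt{\frac{\log(kd)}n}\Big\},\qquad\Delta=\min\Big\{\frac{\lambda}{22nu},\ \frac1{2t}\Big\}.
\end{gather*}
Lemma~\ref{lem:overfit} applies with this $u$. We use three further facts.
\begin{itemize}
\item By the choice of $t$, we have $\rho^t\ge6/d$.
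\item We have $t\lambda\ge g/4$. If $\lambda=g$ this is immediate. Otherwise it follows from $\lfloor z\rfloor\ge z/2$ for $z\ge1$.
\item We have $\Delta\le u$, because $nu^2\ge\log W\ge\lambda$.
\end{itemize}

\paragraph{The prior.}
Draw independent levels $\ell_s\in\{0,\dots,t\}$ with $\Prb(\ell_s=i)\propto\rho^i$, and set $\mu_s=1/4+\Delta\ell_s$. Write $\pi(\ell)$ for the prior probability of the level vector $\ell$, and $P^\ell$ for the resulting law of the data. If $\ell_s<t$, let $\ell+s$ be the vector obtained by raising entry $s$ one level. Then
\begin{equation}\label{eq:shift}
\pi(\ell+s)=\rho\,\pi(\ell).
\end{equation}
An entry is on the top level with probability at least $\rho^t/2\ge3/d$. So a given task has no candidate on the top level with probability at most $e^{-3}<1/20$.

\paragraph{Raising one entry.}
Fix $\ell$ and let $Q=P^\ell$. For an entry $s$ with $\ell_s<t$, put $p=1/4+\Delta\ell_s$. Let $\nu_s$ be the law of $n$ independent Bernoulli$(p+\Delta)$ variables, conditioned on their mean $\bar x$ being at most $p+\Delta+u$. By Hoeffding's inequality, this condition has probability at least $1/2$. When it holds, the log-likelihood ratio of Bernoulli$(p+\Delta)$ to Bernoulli$(p)$ on the $n$ observations is
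\[
n\bar x\log\Big(1+\frac\Delta p\Big)+n(1-\bar x)\log\Big(1-\frac\Delta{1-p}\Big)\le\frac{n\Delta(\bar x-p)}{p(1-p)}\le11n\Delta u\le\frac\lambda2 .
\]
So $\nu_s$ has a density $w_s\le2e^{\lambda/2}$ relative to the law of $X_{c,s}$ under $Q$. For entries with $\ell_s=t$, put $w_s=1$. Define $Q_s$ from these densities as in Lemma~\ref{lem:needle}.

Under $P^{\ell+s}$, let $\mathcal G_s$ be the event that all of the following hold:
\begin{itemize}
\item the original protocol picks $s$;
\item every client has $\bar x_{c,s}\le p+\Delta+u$;
\item the exceptional event $\mathcal B_{P^{\ell+s}}$ does not occur.
\end{itemize}
The laws $P^{\ell+s}$ and $Q$ differ in one Bernoulli mean, and both values lie in $[1/4,3/4]$. Hence $P_c^{\ell+s}\le3^nQ_c$. By Lemma~\ref{lem:cap}, $\Pi_Q$ also picks $s$ on $\mathcal G_s$. Conditioning $P^{\ell+s}$ on the second requirement gives exactly $Q_s$. Therefore
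\[
P^{\ell+s}(\mathcal G_s)\le Q_s(\Pi_Q\text{ picks }s).
\]
The protocol $\Pi_Q$ does not depend on $s$, so Lemma~\ref{lem:needle} yields
\begin{equation}\label{eq:sum}
\sum_{s:\,\ell_s<t}P^{\ell+s}(\mathcal G_s)\le2m+16e^\lambda B\le\frac{mWe^\lambda}{20}=\frac m{20\rho}.
\end{equation}

\paragraph{Averaging over the prior.}
Count the tasks whose picked entry is above the bottom level and which are not $u$-overfit. Set this count to zero if the exceptional event of the true law occurs. Every level vector in which entry $s$ is above the bottom has the form $\ell+s$ for a unique $\ell$. By \eqref{eq:shift} and~\eqref{eq:sum}, the expected count is
\[
\sum_\ell\ \sum_{s:\,\ell_s<t}\pi(\ell+s)\,P^{\ell+s}(\mathcal G_s)\le\rho\cdot\frac m{20\rho}=\frac m{20}.
\]

A task has excess loss exactly $t\Delta$ unless it is counted above, or it is $u$-overfit, or the exceptional event occurs, or it has no candidate on the top level. The expected fraction of such tasks is at most
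\[
\frac1{20}+\frac1{10}+\frac1{20}+\frac1{20}=\frac14 .
\]
By Markov's inequality, the average excess loss exceeds $t\Delta/2$ with probability at least $1/2$. The same is then true for some fixed $\ell$. A protocol with error $\alpha$ exceeds $\alpha$ with probability at most $1/3$, so
\[
\alpha\ge\frac{t\Delta}2\ge\min\Big\{\frac14,\ \frac g{176\,nu}\Big\}.
\]
Substituting $g$ and $u$ proves the theorem. \qed

\paragraph{Attribution.}
The one-bit frequency estimate in the untrusted variant of Algorithm~\ref{alg} follows Bassily and Smith~\cite{bs}.

\end{document}
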